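# A Short Proof of the Sharp Error Bound for Decentralized MDPs with Sparse Interactions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dec-SIMDP, generalized α-vectors, fast informed bound

## Abstract

An agent in a decentralized sparse-interaction MDP (Dec-SIMDP) can plan by acting greedily on a set of generalized α-vectors. The main theorem of Melo and Veloso bounds the resulting loss by $2\gamma^2\delta/(1-\gamma)$, where $\gamma$ is the discount factor and $\delta$ is the dispersion of the vectors. Using one pointwise inequality and one telescoping sum, we show that the loss is at most $\gamma^2\delta/(1-\gamma)$ from a known initial state and at most $\gamma\delta/(1-\gamma)$ from an arbitrary belief. This proves the stated bound for every $\gamma$ in the first case and for $\gamma\ge 1/2$ in the second. A two-robot example shows that both of our constants are optimal. In particular, the stated bound over arbitrary beliefs is false for $0<\gamma<1/2$.

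## 1 Introduction

Planning for a team of agents with private observations is intractable in general. In many tasks, however, the agents affect each other only in a few places, and can see each other there. Melo and Veloso [6] study such tasks as Dec-SIMDPs. In their algorithms, MPSI and LAPSI, an agent fixes a policy for its teammates, computes a table of *generalized α-vectors*, and takes the action with the largest expected entry under its current belief.

Their main guarantee [6, Theorem 4.3] compares this policy $\hat\pi$ with the agent's best response to the teammates. It asserts that

$$\|V^*-V^{\hat\pi}\|_\infty\le \frac{2\gamma^2}{1-\gamma}\,\delta. \tag{1}$$

The argument passes to the belief MDP, quotes a bound on the loss in terms of the Bellman error, and expands that error. It then estimates the result using two multivariate converses of Jensen's inequality, developed from work of Simic [9].

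We make two contributions. The first is a proof that needs none of these steps and quotes no result on MDPs. At each time we compare the agent's action with two others: one chosen from the current observation alone, and one chosen with the previous state revealed. In expected α-value the agent's action lies between these two, and they differ by at most $\delta$. Summing over time finishes the proof.

The second is to determine exactly when (1) holds. The norm can range over known initial states, as in the definition of the value of a Dec-MDP in [6, Section 2.4], or over all beliefs, as in the argument of [6, Appendix A.3]. For $0<\gamma<1$ we obtain the following.

| Norm taken over | Optimal bound | Status of (1) |
|---|---|---|
| known initial states | $\gamma^2\delta/(1-\gamma)$ | true for every $\gamma$ |
| all initial beliefs | $\gamma\delta/(1-\gamma)$ | true if and only if $\gamma\ge 1/2$ |

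Thus we do not prove (1) over all beliefs when $\gamma<1/2$, because it is false there. In every other case we prove it, for any number of agents and with no added hypothesis.

## 2 Decision Models with Sparse Interactions

This section recalls the parts of the model that we need and fixes notation.

### 2.1 Dec-SIMDPs

A Dec-SIMDP has $N$ agents, finite action sets, a common reward and a discount factor $\gamma\in[0,1)$. Its finite state space is $\mathcal X=\mathcal X_0\times\dots\times\mathcal X_N$, and agent $k$ always observes its local state $(x_0,x_k)$. Outside a few small, connected *interaction areas*, the transition probabilities factor over the agents and the reward is a sum of individual rewards. Transitions that leave an area also factor. Inside an area, the agents involved observe each other's local states.

The observation of agent $k$ is therefore a function $\phi(x)$ of the joint state, namely the list of components visible to it. In [6] this is written $x_O$. The *cells*

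$$C_z=\{x\in\mathcal X:\phi(x)=z\}$$

partition $\mathcal X$. Our upper bounds use no other special feature of the model.

### 2.2 The POMDP of a Single Agent

Fix an agent $k$ and a known Markov policy $\pi_{-k}$ for the other agents, which may depend on the joint state. From now on, $a,u,v$ denote actions of agent $k$. We write $\mathsf P(x,a,y)$ and $r(x,a)$ for the transition probabilities and rewards averaged over $\pi_{-k}$, and we drop the index $k$.

Let $X_t$, $A_t$ and $Z_t=\phi(X_t)$ be the state, action and observation at time $t$. The state $X_0$ is drawn from an initial belief $\mathbf b$, which contains all that the agent knows at time $0$. A known initial state $x$ corresponds to the point mass $\mathbf e_x$. A policy $\pi$ draws $A_t$ from a distribution determined by the history

$$H_t=(A_0,Z_1,\dots,A_{t-1},Z_t),$$

and then $X_{t+1}$ is drawn from $\mathsf P(X_t,A_t,\cdot)$. The belief $\mathbf b_t$ is the conditional law of $X_t$ given $H_t$. Finally,

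$$V^\pi(\mathbf b)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t r(X_t,A_t)\Big],\qquad V^*(\mathbf b)=\sup_\pi V^\pi(\mathbf b).$$

## 3 Error Bounds for Planning in Dec-SIMDPs

We first define the policy under study, then bound its loss, and finally show that the bounds cannot be improved. Complete proofs are in Appendix A.

### 3.1 Generalized α-vectors and Their Dispersion

The generalized α-vectors are the solution of

$$\alpha(x,a)=r(x,a)+\gamma\sum_z\max_u\sum_{y\in C_z}\mathsf P(x,a,y)\,\alpha(y,u). \tag{2}$$

Changing $\alpha$ by at most $\eta$ in each entry changes the right-hand side by at most $\gamma\eta$. The solution therefore exists and is unique, by the contraction principle.

Equation (2) is [6, Eq. (12)], together with its $N$-agent form, written in terms of cells. For two agents, each state in an interaction area is a cell by itself, which gives the first sum there. The other cells are indexed by the agent's local state and give the second sum.[^1]

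[^1]: Appendices A.1 and A.2 of [6] display a different operator, with a single maximum for all states outside the interaction areas. We use the definition in the main text of [6], which is also the one used in its proof of Theorem 4.3.

Define

$$\hat Q(\mathbf b,a)=\sum_x\mathbf b(x)\,\alpha(x,a),\qquad \hat V(\mathbf b)=\max_a\hat Q(\mathbf b,a).$$

The *greedy policy* $\hat\pi$ chooses

$$A_t\in\arg\max_u\hat Q(\mathbf b_t,u)=\arg\max_u\mathbb E[\alpha(X_t,u)\mid H_t], \tag{3}$$

with ties broken arbitrarily. MPSI and LAPSI are this policy for two particular choices of $\pi_{-k}$.

The *dispersion* [6, Eq. (14)] is

$$\delta=\max_z\Big[\sum_{y\in C_z}\max_u\alpha(y,u)-\max_u\sum_{y\in C_z}\alpha(y,u)\Big].$$

In terms of the nonnegative regrets $\Delta(y,u)=\max_v\alpha(y,v)-\alpha(y,u)$, it is

$$\delta=\max_z\,\min_u\sum_{y\in C_z}\Delta(y,u). \tag{4}$$

The sums in [6] can also be read as running over all values of the hidden components, including those that the observation rules out. By (4), this can only increase $\delta$, so our upper bounds hold under that reading too. Our example has the same dispersion under both readings.

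### 3.2 The Loss of the Greedy Policy

**Theorem 3.1.** *Consider any agent in a Dec-SIMDP, and let the other agents follow a fixed, known policy $\pi_{-k}$. For every belief $\mathbf b$ and every state $x$,*

$$0\le V^*(\mathbf b)-V^{\hat\pi}(\mathbf b)\le\frac{\gamma}{1-\gamma}\,\delta, \tag{5}$$

$$0\le V^*(\mathbf e_x)-V^{\hat\pi}(\mathbf e_x)\le\frac{\gamma^2}{1-\gamma}\,\delta. \tag{6}$$

*In particular, (1) holds over initial states for every $\gamma$, and over all beliefs for $\gamma\ge1/2$.*

*Proof.* See Appendix A.1. □

The two powers of $\gamma$ have a simple explanation. Equation (2) describes an agent that learns each state one step late. The real agent lacks this information, and pays at most $\delta$ for it at each time $t\ge1$. If the initial state is known, nothing is missing at time $1$, so the payments begin at time $2$.

### 3.3 Tightness in a Navigation Task

Fix $0<\gamma<1$ and $0<\varepsilon<1/2$, and put $L=2\gamma+(1-\gamma)/\varepsilon$. Consider two robots that move independently.

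- Robot 1 has states *hall* and *room*, and actions *wait* and *enter*. In the hall, waiting leaves it in place, while entering earns $1$ and moves it to the room. The room is absorbing.
- Robot 2 has a single action and states *door*, *away* and *room*. From the door it goes away with probability $1-\varepsilon$ and into the room with probability $\varepsilon$. Both destinations are absorbing.
- There are two interaction areas, each a single state. At (hall, door), entering incurs an additional penalty $L$. At (room, room), every step incurs a penalty $(1-\gamma)L/\gamma$.

All other rewards are zero. The robots see each other only in the two interaction areas. These areas can be made an arbitrarily small fraction of the state space by giving Robot 1 further isolated absorbing states with zero reward. We plan for Robot 1. Since Robot 2 has only one policy, MPSI and LAPSI coincide.

**Theorem 3.2.** *In this Dec-SIMDP, $\delta=1-\gamma$. Let $x$ be the state (hall, door), and let $\mathbf b$ be the belief reached from $x$ by waiting once. Then*

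$$V^*(\mathbf b)-V^{\hat\pi}(\mathbf b)\ge(1-2\varepsilon)\frac{\gamma\,\delta}{1-\gamma},\qquad V^*(\mathbf e_x)-V^{\hat\pi}(\mathbf e_x)\ge(1-2\varepsilon)\frac{\gamma^2\delta}{1-\gamma}.$$

*Hence the constants in (5) and (6) are optimal, and (1) fails over beliefs for every $0<\gamma<1/2$.*

*Proof.* The greedy robot always expects to learn the other's position in one more step, and so it waits forever. Appendix A.2 gives the computation. □

For instance, with $\gamma=1/4$ and $\varepsilon=1/8$, the loss at $\mathbf b$ is at least $3/16$, whereas (1) allows only $1/8$.

The faulty step in [6] is its inequality (17). It bounds the loss of a policy that is greedy for a Q-function by $2\gamma/(1-\gamma)$ times the Bellman error of that function. Take an MDP with one state and two actions, with rewards $0$ and $1$. The constant Q-function $1/(2-2\gamma)$ has Bellman error $1/2$. Always taking the worse action is greedy and loses $1/(1-\gamma)$, which exceeds the claimed $\gamma/(1-\gamma)$.

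The factor $2\gamma/(1-\gamma)$ belongs to controllers that look one step ahead [2, Section 2.5]. For such a controller, (1) does hold without restriction. Let

$$W(\mathbf b)=\max_a\mathbb E\big[r(X_0,a)+\gamma\hat V(\mathbf b_1)\mid X_0\sim\mathbf b,\ A_0=a\big],$$

and let $\pi'$ choose, at each time $t$, an action attaining $W(\mathbf b_t)$.

**Corollary 3.3.** *For every $\gamma$ and every belief $\mathbf b$, we have $V^*(\mathbf b)-V^{\pi'}(\mathbf b)\le\gamma^2\delta/(1-\gamma)$.*

*Proof.* See Appendix A.3. □

## 4 Related Work

The model originates with Spaan and Melo [10]. The dispersion, and the idea of bounding the loss by it, are due to Melo and Veloso [6], whose argument is the only earlier one for (1) that we know. They also published a journal article on the model [7]. We have not seen its text, and our comments refer only to [6]. DeWeese and Qu [1] prove guarantees for a different model of local interaction, in terms of a visibility radius.

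Equation (2) is Hauskrecht's *fast informed bound* [2] for the POMDP of Section 2.2, a refinement of the $Q_{\mathrm{MDP}}$ method [5]. The inequality $V^*\le\hat V$, which our proof recovers along the way, is his. The interpretation through a state revealed one step late is also known; see Krale et al. [4]. Their Guessing example shows that the bound can overvalue an uninformative waiting action. Our example uses the same mechanism, placed inside a Dec-SIMDP and tuned to match the constants.

Loss bounds in terms of the Bellman error are given by Williams and Baird [12]. It is known that a one-sided error saves a factor of two; see, for example, Petrik and Zilberstein [8]. Our telescoping sum is the device behind the performance difference lemma of Kakade and Langford [3]. Tan and Xu [11] bound the value error of $Q_{\mathrm{MDP}}$ by a Jensen gap maximized over beliefs, and gain a factor $\gamma$ for each step of look-ahead. Corollary 3.3 is an instance of the same standard effect.

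Our simplification comes from two choices. Writing the dispersion as (4) replaces both converse Jensen inequalities of [6] by the fact that a nonnegative term is at most the sum it belongs to. Telescoping along the hidden states gives the upper bound on $V^*$ and the lower bound on $V^{\hat\pi}$ from a single identity, without a Bellman equation on beliefs or a formula for updating them.

## 5 Conclusion

The loss of the greedy policy in a Dec-SIMDP is bounded by a discounted sum of one-step comparisons, each at most the dispersion. This gives the bound of Melo and Veloso wherever it is true, with the best possible constants. Like theirs, the guarantee concerns one agent responding to a fixed, known policy. It does not bound the loss of a team whose members all run MPSI or LAPSI and so depart from the policies assumed for them.

## A Proofs

### A.1 Proof of Theorem 3.1

**An action based on the observation alone.** By (4), each observation $z$ has an action $c(z)$ with $\sum_{y\in C_z}\Delta(y,c(z))\le\delta$. The terms are nonnegative, so each is at most $\delta$. That is,

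$$\alpha(y,u)\le\alpha(y,c(z))+\delta\qquad\text{for all }y\in C_z\text{ and all }u. \tag{7}$$

**An action based on the previous state.** Let $d(x,a,z)$ attain the maximum in (2), and put $D_t=d(X_{t-1},A_{t-1},Z_t)$ for $t\ge1$. Under any policy $\pi$, taking expectations in (2) gives

$$\mathbb E\,r(X_t,A_t)=\mathbb E\,\alpha(X_t,A_t)-\gamma\,\mathbb E\,\alpha(X_{t+1},D_{t+1}). \tag{8}$$

Multiply by $\gamma^t$ and sum over $t\ge0$. Since $\alpha$ is bounded, we may regroup the terms to get

$$V^\pi(\mathbf b)=\mathbb E\,\alpha(X_0,A_0)-\sum_{t\ge1}\gamma^t g_t^\pi,\qquad g_t^\pi=\mathbb E\big[\alpha(X_t,D_t)-\alpha(X_t,A_t)\big]. \tag{9}$$

As $A_0$ is independent of $X_0$, the first term is at most $\hat V(\mathbf b)$, with equality for $\hat\pi$.

**Every policy has $g_t^\pi\ge0$.** Condition on all states and actions before time $t$, and on $Z_t$ and $A_t$. The policy sees $X_t$ only through $Z_t$, so the conditional law of $X_t$ is proportional to $\mathsf P(X_{t-1},A_{t-1},\cdot)$ on the cell $C_{Z_t}$. By definition, $D_t$ maximizes the mean of $\alpha(X_t,u)$ under this law. Thus $g_t^\pi\ge0$, and (9) gives $V^*\le\hat V$. Applying (9) to $\hat\pi$, we obtain

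$$0\le V^*(\mathbf b)-V^{\hat\pi}(\mathbf b)\le\hat V(\mathbf b)-V^{\hat\pi}(\mathbf b)=\sum_{t\ge1}\gamma^t g_t^{\hat\pi}. \tag{10}$$

**The greedy policy has $g_t^{\hat\pi}\le\delta$.** By (3), under $\hat\pi$ we have $\mathbb E\,\alpha(X_t,A_t)\ge\mathbb E\,\alpha(X_t,U)$ for every action $U$ that is a function of $H_t$. Taking $U=c(Z_t)$ and using (7) gives $g_t^{\hat\pi}\le\delta$, so (10) yields (5).

If $\mathbf b=\mathbf e_x$, then $D_1=d(x,A_0,Z_1)$ is itself a function of $H_1$. Taking $U=D_1$ gives $g_1^{\hat\pi}\le0$, so (10) yields (6).

Finally, (6) implies (1) over initial states. If $\gamma\ge1/2$, then $\gamma\le2\gamma^2$, and (5) implies (1) over all beliefs. □

### A.2 Proof of Theorem 3.2

The choice of $L$ gives

$$L>2,\qquad 1-\varepsilon L=\gamma(1-2\varepsilon)<\gamma(1-\varepsilon). \tag{11}$$

The cells are the two interaction areas and the two pairs

$$C=\{(\text{hall},\text{away}),(\text{hall},\text{room})\},\qquad C'=\{(\text{room},\text{door}),(\text{room},\text{away})\}.$$

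Any added isolated states have $\alpha=0$ and play no role. The following table satisfies (2), and is therefore its unique solution.

| State $y$ | $\alpha(y,\text{wait})$ | $\alpha(y,\text{enter})$ |
|---|---|---|
| (room, away) | $0$ | $0$ |
| (room, room) | $-L/\gamma$ | $-L/\gamma$ |
| (room, door) | $-\varepsilon L$ | $-\varepsilon L$ |
| (hall, away) | $\gamma$ | $1$ |
| (hall, room) | $0$ | $1-L$ |
| (hall, door) | $\gamma^2(1-\varepsilon)$ | $1-L-\varepsilon L$ |

Indeed, once Robot 1 is in the room its actions have no effect. The first three rows and the last column are thus plain expected discounted rewards. For the three remaining entries, the right-hand side of (2) equals, in order,

$$\gamma\max\{\gamma,1\},\qquad \gamma\max\{0,1-L\},\qquad \gamma\max\{\gamma(1-\varepsilon),\,1-\varepsilon L\}.$$

By (11), these agree with the table.

Singleton cells contribute zero to (4), and so does $C'$. On $C$, the regrets sum to $1-\gamma$ for waiting and to $L-1>1$ for entering. Hence $\delta=1-\gamma$. Summing over all positions of Robot 2 gives the same value, because waiting has zero regret at both interaction states.

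The belief $\mathbf b$ puts mass $1-\varepsilon$ on (hall, away) and $\varepsilon$ on (hall, room). By (11),

$$\hat Q(\mathbf b,\text{wait})=\gamma(1-\varepsilon)>1-\varepsilon L=\hat Q(\mathbf b,\text{enter}).$$

Waiting leaves $\mathbf b$ unchanged, so $\hat\pi$ waits forever. By the last row of the table, it also waits at $x$. Thus $V^{\hat\pi}(\mathbf b)=V^{\hat\pi}(\mathbf e_x)=0$.

Entering at once from $\mathbf b$ earns $1-\varepsilon L=\gamma(1-2\varepsilon)$. Waiting once from $x$ and then entering earns $\gamma^2(1-2\varepsilon)$. Since $\delta/(1-\gamma)=1$, these are the two claimed inequalities. Letting $\varepsilon\to0$ shows that the constants are optimal. If $\gamma<1/2$, any $\varepsilon<1/2-\gamma$ gives $\gamma(1-2\varepsilon)>2\gamma^2$, which violates (1) at $\mathbf b$. □

### A.3 Proof of Corollary 3.3

Given $H_1$, the remainder of any policy earns at most $V^*(\mathbf b_1)\le\hat V(\mathbf b_1)$. Hence $V^*\le W$.

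Under $\hat\pi$ we have $\mathbb E\,\hat V(\mathbf b_1)=\mathbb E\,\alpha(X_1,A_1)$. So (8) at $t=0$ gives, for every $\mathbf b$,

$$W(\mathbf b)\ge\mathbb E_{\hat\pi}\big[r(X_0,A_0)+\gamma\,\alpha(X_1,A_1)\big]=\hat V(\mathbf b)-\gamma g_1^{\hat\pi}\ge\hat V(\mathbf b)-\gamma\delta.$$

Under $\pi'$, therefore,

$$\mathbb E\,W(\mathbf b_t)=\mathbb E\big[r(X_t,A_t)+\gamma\hat V(\mathbf b_{t+1})\big]\le\mathbb E\big[r(X_t,A_t)+\gamma W(\mathbf b_{t+1})\big]+\gamma^2\delta.$$

Multiplying by $\gamma^t$ and summing gives $V^*(\mathbf b)\le W(\mathbf b)\le V^{\pi'}(\mathbf b)+\gamma^2\delta/(1-\gamma)$. □
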